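# Online Projection Matrix Vector Multiplication When the Weights Arrive with the Query

Claude

*Autonomous unpublished manuscript*

## Abstract

Data structures for online projection matrix vector multiplication store a sketch of $P(W)=\sqrt W A^\top(AWA^\top)^{-1}A\sqrt W$ and repair it as the diagonal weights $W$ slowly change. We ask whether the sketch can be taken before the weights are known. We show that it can, and we determine its size. Let $A$ have $n$ columns, let each query bring arbitrary weights within a ratio $\kappa$, and put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For fixed $\kappa$ and fixed coordinate-wise error $\epsilon$ with $\rho^{2\nu}<2\epsilon<\rho^{2\nu-2}$, the optimal size is $\widetilde\Theta(n^{2-1/\nu})$ bits. Queries take $\widetilde O(n^{2-1/\nu})$ time, and no inverse is maintained. The lower bound is unconditional, and both bounds extend to polynomially small $\epsilon$ and $\rho$. As an application, for slowly changing weights of unbounded range, we reduce the amortized cost of multiplying by the current projection from $n^{7/4}\epsilon^{-1}+n\epsilon^{-2}$ to $n^{7/4}\epsilon^{-1/8}+n\epsilon^{-2}$, up to $n^{o(1)}$ factors.

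## 1 INTRODUCTION

For a matrix $A\in\mathbb R^{d\times n}$ of rank $d$ and a positive diagonal matrix $W$, let
$$P(W)=\sqrt W A^\top(AWA^\top)^{-1}A\sqrt W .$$
In online projection matrix vector multiplication (OPMv), we preprocess $A$ and then receive weights $W$ and a vector $h$ in each round. Before the next round we must return $y$ with
$$\|y-P(W)h\|_\infty\le\epsilon\|h\|_2 .$$
Central path methods for linear programming and empirical risk minimization (ERM) work with $\epsilon\approx n^{-1/4}$. If $W$ never changes, a sketch of $P(W)$ answers a query in $\widetilde O(n/\epsilon^2)$ time.

Cohen et al. (2019), Lee et al. (2019) and Song and Yu (2021) handle changing weights by combining lazy updates with sampling, a left sketch and a right sketch, respectively. Qin et al. (2023) unify the three: they place the weights and the sketches inside one matrix and maintain its inverse.

In all of these methods the stored object depends on the weights, so it has to follow them. This has two costs. First, the weights must move slowly, so that most updates have low rank. If every weight changes by a constant factor in each round, we know of no published method that is polynomially faster than $n^2$ per query. Second, the answer refers to a rounded copy of the weights. Making it $\epsilon$-accurate for the true weights multiplies the update time by $1/\epsilon$.

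This leads to our question.

*Can a projection be sketched before its weights are known?*

Call $W$ *$\kappa$-bounded* if $\max_i W_{ii}\le\kappa\min_iW_{ii}$. Throughout, $\kappa>1$ and $n^{-1/2}\le\epsilon<1/2$. We write
$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad S_j=n^2\Big(\frac{\rho^{4j-4}}{\epsilon^2n}\Big)^{1/j}.$$
In particular $S_1=n/\epsilon^2$. Suppose that the integer $\nu\ge1$ satisfies $\rho^{2\nu}<2\epsilon<\rho^{2\nu-2}$, with a constant factor to spare on each side. Our results are the following.

- **A weight-oblivious sketch.** There is a sketch of $A$ that serves any $\kappa$-bounded $W$, with size and query time $\widetilde O(\nu^3(S_1+S_\nu))$. This is truly subquadratic for all constant $\kappa$ and $\epsilon$. If $P(I)$ is stored, the same query time holds against an adaptive adversary.
- **A matching lower bound.** Every such sketch has $\widetilde\Omega(\nu^{-2}(S_1+S_\nu))$ bits, whether or not it is linear.
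- **Faster projection maintenance.** For slowly changing weights at $\epsilon=n^{-1/4}$, we multiply by the true $P(W)$ in amortized time $n^{57/32+o(1)}$. Lazy maintenance takes $n^{2+o(1)}$ for this task.

The optimal exponent is therefore a staircase. For weights in $[1,4]$, the size is $\widetilde\Theta(n)$ for fixed $\epsilon>1/18$, then $\widetilde\Theta(n^{3/2})$ down to $1/162$, then $\widetilde\Theta(n^{5/3})$ down to $1/1458$, and so on. At $\epsilon=n^{-1/4}$, the usual budget $\widetilde O(n^{3/2})$ for one fixed projection already covers all reweightings by factors $1\pm n^{-1/8}$. The exponent $1/8$ cannot be lowered.

### 1.1 Related Work

**Projection Maintenance** Besides the works above, van den Brand (2020) and Jiang et al. (2021) give deterministic and multi-level data structures for slowly changing weights. Jiang et al. (2026) solve linear programs in matrix multiplication time for every value of $\omega$. They keep a reflection fixed during a long step, and spend $\widetilde O(n^2)$ time on a high-accuracy recentering. Our numerical exponents use the recent bounds $\omega\le9/4$ (OpenAI, 2026) and $\alpha\ge1/2$ (Uznański, 2026).

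**Products of Matrices** The closest algorithmic work is Bravyi et al. (2021). They estimate a product of fixed contractions and diagonal matrices by importance sampling between consecutive factors. Repeated sparsification also appears in Lim and Weare (2017) and Weare and Webber (2023). Applied to our polynomial from Section 4, that method would take $n^{2-1/(2\nu)}$ time and would store the whole matrix. Exponents of a similar shape occur for linear sketches of even Schatten norms (Li et al., 2014) and for estimating regression error from few samples (Kong and Valiant, 2018). Neither problem allows the data to be reweighted afterwards.

**Lower Bounds** Our hard instance resembles $k$-fold Forrelation (Aaronson and Ambainis, 2015; Bansal and Sinha, 2021; Sherstov et al., 2021). There the dense matrices are known and one pays to read the diagonals. Here the diagonals are known and one pays to remember the dense matrices. Related communication problems are vector-in-subspace (Klartag and Regev, 2011) and interleaved group products (Gowers and Viola, 2015).

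**Roadmap** Section 2 outlines the ideas and Section 3 collects tools. Section 4 replaces the inverse by a polynomial, which Section 5 sketches. Section 6 gives the lower bound and Section 7 the application. Sections 8 and 9 discuss limitations and conclude. All proofs are in the appendix.

**Notations** We write $\|\cdot\|$ for the Euclidean and spectral norms. A *contraction* is a matrix of norm at most 1. The *reflection* in a subspace is $2\Pi-I$, where $\Pi$ is the orthogonal projection onto it. $\mathrm{KL}$ denotes relative entropy in nats. The exponent of multiplying an $n\times n$ matrix by an $n\times n^x$ matrix is $\omega(x)$, and we put $\omega=\omega(1)$ and $\alpha=\sup\{x:\omega(x)=2\}$. Time counts real arithmetic operations. $\widetilde O$ hides polylogarithmic factors in the parameters.

## 2 TECHNICAL OVERVIEW

**Removing the Inverse.** After doubling the dimension, any $\kappa$-bounded reweighting acts as $I+\rho J$ for a reflection $J$. Then $P(W)$ is a geometric series in $J$ and a fixed reflection $U$ that depends only on $A$. Keeping terms with at most $2\nu$ copies of $U$ leaves error $\rho^{2\nu}/2$.

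**Two Matrices for the Price of One.** Each randomized multiplication inflates the norm of the vector, so we want as few of them as possible. We show that $Q_1DQ_0z$, with $D$ diagonal and unknown in advance, is as cheap to estimate as one fixed product. We would like to importance sample from $Q_0z$, but we cannot afford to compute that vector. Instead we look at many of its coordinates coarsely and at a few of them precisely, and we telescope the levels. This uses a right sketch, sampling and a left sketch together, and it brings $2\nu$ multiplications down to $\nu$.

**Rotating the Query.** For the lower bound, we plant in $P(W)$ a product of $\nu$ random rotations, separated by randomized Hadamard matrices that the weights control. We turn the query continuously from a positive instance into a negative one. An algorithm can notice the motion only through its conditional expectation of the velocity. Given an $s$-bit sketch, each rotation shrinks the squared norm of that expectation by a factor of about $s/n^2$. For constant $\epsilon$, success requires $(s/n^2)^\nu\gtrsim1/n$.

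## 3 PRELIMINARY

**Definition 3.1** (Weight-oblivious sketch). A $(\kappa,\epsilon)$-sketch of size $s$ maps each full-row-rank matrix $A$ with $n$ columns to $s$ bits. From these bits and a query $(W,h)$, it computes a vector $y$. Both maps are measurable and may use shared random coins. For every $A$, every $\kappa$-bounded $W$, every $h$ and every $i$, we require
$$\Pr\big[|y_i-(P(W)h)_i|\le\epsilon\|h\|\big]\ge3/4 .$$

The coordinate-wise median of $O(\log(n/\delta))$ independent copies has $\ell_\infty$ error at most $\epsilon\|h\|$ with probability $1-\delta$.

The next definition keeps the two moment conditions of a coordinate-wise embedding (Song and Yu, 2021; Qin et al., 2023).

**Definition 3.2** (Estimate). A random vector $\widetilde y$ is a *$\beta$-estimate* of $y$ if $\mathbb E\widetilde y=y$ and $\mathbf{Var}[g^\top\widetilde y]\le\beta\|g\|^2$ for every fixed $g$.

**Definition 3.3** (Cost). A task involving fixed matrices has *cost* $\mathcal T$ if it can be done in each of two forms.

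- *Sketched form.* It takes time $\mathcal T$ and uses only $\mathcal T$ numbers stored before the query. Each number is an index, a sign, or a signed sum of matrix entries.
- *Explicit form.* It takes expected time $\mathcal T$, reads entries of the matrices, and draws all its coins after the query arrives.

**Lemma 3.4** (CountSketch; Charikar et al., 2002). *Let $C$ have $t$ rows and independent columns, each containing one random sign in a uniformly random position. Then $C^\top Cx$ is a $(2\|x\|^2/t)$-estimate of $x$.*

**Lemma 3.5** (Barthe et al., 2011, Theorem 6 and Proposition 9). *Let $E_i\subseteq\mathbb R^q$ be finitely many subspaces with orthogonal projections $\Pi_i$, and let $c_i>0$ satisfy $\sum_ic_i\Pi_i\preceq I$. Suppose that $f_i:SO(q)\to\mathbb R_{\ge0}$ depends only on the restriction of its argument to $E_i$. Then, for the Haar probability measure,*
$$\int\prod_if_i^{c_i/2}\le\prod_i\Big(\int f_i\Big)^{c_i/2}.$$

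**Lemma 3.6** (Donsker–Varadhan). *For probability measures $\mu,\pi$ and a function $\phi$, we have $\mathbb E_\mu\phi\le\mathrm{KL}(\mu\|\pi)+\ln\mathbb E_\pi e^\phi$.*

## 4 REMOVING THE INVERSE

One identity underlies both the algorithm and the hard instance.

**Fact 4.1.** *Let $X,Z$ be symmetric, with $(X+Z)(X-Z)$ a nonzero multiple of $I$. Let $U$ and $F$ be the reflections in a subspace $\mathcal V$ and in $(X+Z)\mathcal V$, respectively. Then $F(X+ZU)=XU+Z$.*

Scaling $W$ does not change $P(W)$, so assume $(1-\rho)^2\le W_{ii}\le(1+\rho)^2$. Then $G=(W-(1+\rho^2)I)/(2\rho)$ is a diagonal contraction. Define
$$U=\begin{bmatrix}2P(I)-I&0\\0&-I\end{bmatrix},\quad J=\begin{bmatrix}G&\sqrt{I-G^2}\\ \sqrt{I-G^2}&-G\end{bmatrix},\quad Y=(I+\rho J)\begin{bmatrix}W^{-1/2}\\0\end{bmatrix}.$$
Only $U$ depends on $A$. The matrices $J$ and $Y$ can be applied in $O(n)$ time.

**Lemma 4.2.** *We have $Y^\top Y=I$. For every $m\ge1$ there are explicit coefficients with $|c_i|\le\rho^i$ such that*
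$$F_m=\rho J+\sum_{i=0}^{m-1}c_i\,U(JU)^i\quad\text{satisfies}\quad\big\|P(W)-\tfrac12(I+Y^\top F_mY)\big\|\le\tfrac12\rho^m .$$

Series in reflections with ratio $\rho$ go back to Eyre and Milton (1999), and $J$ is the dilation of Halmos (1950). Combining them gives the constant $1/2$, which is needed to locate the steps of the staircase. See Appendix A.

## 5 SKETCHING

### 5.1 Two Matrices Around an Unknown Diagonal

**Lemma 5.1.** *Fix contractions $Q_0,Q_1\in\mathbb R^{N\times N}$ and $\beta>0$. Given a query consisting of a diagonal contraction $D$ and a vector $z$, a $\beta\|z\|^2$-estimate of $Q_1DQ_0z$ has cost $\widetilde O(N+N/\beta)$.*

The allocation of accuracy follows precision sampling (Andoni et al., 2011). Removing bias by a randomly sampled telescoping sum is an idea from multilevel Monte Carlo (Rhee and Glynn, 2015).

### 5.2 Longer Products

**Lemma 5.2.** *Let $N=2n$, $\eta>0$ and $j=\lceil(i+1)/2\rceil$, and let $U\in\mathbb R^{N\times N}$ be any fixed contraction. Given $J$ as in Section 4 and a vector $z$, an $\eta\|z\|^2$-estimate of $U(JU)^iz$ has cost*
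$$\widetilde O\big(jN+jN^2(N\eta)^{-1/j}\big).$$

The variance recursion in the proof is that of Bravyi et al. (2021). Summing over the terms of $F_{2\nu}$ gives our data structure.

**Theorem 5.3** (Informal version of Theorem B.1). *If $2\epsilon$ exceeds $\rho^{2\nu}$ by a constant factor, then an OPMv query with arbitrary $\kappa$-bounded weights has cost $\widetilde O(\nu^3(S_1+S_\nu))$.*

The proofs are in Appendix B.

## 6 A MATCHING LOWER BOUND

**Theorem 6.1** (Informal version of Theorem C.1). *If $\rho^{2\nu-2}$ exceeds $2\epsilon$ by a constant factor, then every $(\kappa,\epsilon)$-sketch has size $\widetilde\Omega(\nu^{-2}(S_1+S_\nu))$. For fixed $\kappa$ and $\epsilon$, the size is $\Omega(n^{2-1/\nu})$.*

The main step says that a little information about a rotation, together with its value on one vector, says little about its value on an orthogonal vector.

**Lemma 6.2.** *Let $q\ge4$, and let $Q\in SO(q)$ have density at most $e^\Lambda$ with respect to Haar measure. Let $u,v$ be orthonormal. Let $B$ be a finitely supported random orthogonal matrix, independent of $Q$, with $\mathbb E[B(uu^\top+vv^\top)B^\top]=\frac2qI$. Then*
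$$\mathbb E\,\big\|\mathbb E[QBv\mid B,\,QBu]\big\|^2\le11\Lambda/q^2 .$$

A sketch may describe all the rotations jointly, so they are dependent once we condition on it. Appendix C shows how to apply the lemma $\nu$ times in spite of this.

## 7 APPLICATION: PROJECTION MAINTENANCE

Now let the weights have unbounded range but satisfy $\|\ln w^{(t)}-\ln w^{(t-1)}\|\le1$, where $w^{(t)}$ is the diagonal of $W$ in round $t$. Robust central paths have this property (Lee and Vempala, 2021).

Lazy maintenance with tolerance $\epsilon_{mp}$ costs $\epsilon_{mp}^{-1}(n^{\omega-1/2}+n^{2-\alpha/2})n^{o(1)}$ per round (Cohen et al., 2019). This is now $n^{7/4+o(1)}/\epsilon_{mp}$. The maintained projection can differ from $P(W)$ by $\Theta(\epsilon_{mp})$, so error $\epsilon$ calls for $\epsilon_{mp}\approx\epsilon$. We keep a much coarser copy of the weights and let Theorem 5.3 absorb the difference.

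**Theorem 7.1** (Informal version of Theorem D.1). *For slowly changing weights chosen by an adaptive adversary, OPMv with respect to the true weights takes amortized expected time*
$$n^{o(1)}\big(n^{7/4}\epsilon^{-1/8}+n\epsilon^{-2}\big).$$

At $\epsilon=n^{-1/4}$ this is $n^{57/32+o(1)}$. A polynomial saving does not depend on the 2026 bounds. With the values $\omega\approx2.373$ and $\alpha>0.31$ used by Qin et al. (2023), Theorem D.1 with $\nu=8$ gives $O(n^{1.89})$ at this accuracy.

## 8 LIMITATION

The lower bound concerns size. It does not exclude faster queries for a data structure that stores $n^2$ numbers and reads them adaptively, and we do not claim that Theorem 7.1 is optimal. The hard instances have $d=\Theta(n)$, and we do not settle the boundary cases $2\epsilon=\rho^{2\nu}$.

As with a left sketch, our output need not lie in the range of $P(W)$. We improve the OPMv primitive, but we do not obtain a faster solver for linear programming or ERM.

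## 9 CONCLUSION

Subquadratic OPMv does not require slowly changing weights. For weights in a bounded range, one sketch of $A$ can replace inverse maintenance, and its optimal size is determined by how $2\epsilon$ compares with the even powers of $\rho$. When the weights do change slowly, the same algorithm removes most of the cost of answering for the true weights.

# Appendix

**Roadmap.** Appendices A, B, C and D contain the proofs for Sections 4, 5, 6 and 7, in that order.

## A PROOFS FOR SECTION 4

*Proof of Fact 4.1.* The hypothesis makes $(X-Z)\mathcal V^\perp$ orthogonal to $(X+Z)\mathcal V$. Hence both sides send $v\in\mathcal V$ to $(X+Z)v$, and both send $v\in\mathcal V^\perp$ to $-(X-Z)v$. ∎

*Proof of Lemma 4.2.* The matrix $J$ is symmetric and $J^2=I$. The upper left block of $(I+\rho J)^2$ is therefore $(1+\rho^2)I+2\rho G=W$, which gives $Y^\top Y=I$.

The matrix $U$ is the reflection in $\mathcal V=\mathrm{im}(A^\top)\times\{0\}$, and $(I+\rho J)\mathcal V=Y\,\mathrm{im}(\sqrt WA^\top)$. The reflection in the latter space is $F=2YP(W)Y^\top-I$. Hence $P(W)=\frac12(I+Y^\top FY)$.

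Fact 4.1 gives $F(I+\rho JU)=U+\rho J$. Multiplying on the right by a geometric sum,
$$F-F(-\rho JU)^m=(U+\rho J)\sum_{i=0}^{m-1}(-\rho JU)^i=:F_m .$$
Since $F,J,U$ are orthogonal, $\|F-F_m\|=\rho^m$. Expanding with $J^2=I$ gives the stated form, with $c_i=(1-\rho^2)(-\rho)^i$ for $i\le m-2$ and $c_{m-1}=(-\rho)^{m-1}$. ∎

## B THE WEIGHT-OBLIVIOUS DATA STRUCTURE

### B.1 Main Result

**Theorem B.1** (Formal version of Theorem 5.3). *Let $\nu\ge1$ be an integer and let $\tau\in(0,1)$, with $\rho^{2\nu}\le2(1-\tau)\epsilon$. Given a $\kappa$-bounded $W$ and a vector $h$, one can compute $y$ such that, for every fixed $g$,*
$$\Pr\big[|g^\top(y-P(W)h)|\le\epsilon\|g\|\|h\|\big]\ge3/4 .$$
*With $P(I)$ as the fixed matrix, this has cost $\mathcal T=\widetilde O(\nu^3\tau^{-2}(S_1+S_\nu))$. The sketched form occupies $\widetilde O(\mathcal T)$ bits.*

The explicit form keeps no randomness between queries, so its guarantee holds for adaptively chosen queries.

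### B.2 Proof of Lemma 5.1

Assume $\|z\|=1$, and pad with zeros so that $N$ is a power of two. Let $b$ be the least power of two that is at least $\max\{1,84(1+\log_2N)/\beta\}$. If $b\ge N$, store both matrices and multiply exactly. Otherwise put $L=\log_2(N/b)$, $t_\ell=2^\ell b$ and $u=Q_0z$. We describe the sketched form first.

**Right sketches.** For each $0\le\ell<L$, draw $O(\log N)$ CountSketch matrices $C$ with $8t_\ell$ rows. Let $a^\ell_j$ be the median of the values $(Q_0C^\top Cz)_j$, clipped to $[-1,1]$. Rows of $Q_0$ have norm at most 1. By Chebyshev's inequality, each value is within $t_\ell^{-1/2}$ of $u_j$ with probability at least $3/4$. Hence the event
$$\mathcal E:\quad|a_j^\ell-u_j|\le t_\ell^{-1/2}\ \text{ for all }j\text{ and all }\ell<L$$
fails with probability at most $1/N$.

Set $u_j^\ell=a_j^\ell$ if $|a_j^\ell|>2t_\ell^{-1/2}$, and $u_j^\ell=0$ otherwise. Also set $u^{-1}=0$ and $u^L=u$. The differences $\delta^\ell=u^\ell-u^{\ell-1}$ always satisfy
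$$\sum_{\ell=0}^L\delta^\ell=u,\qquad\|\delta^\ell\|_\infty\le2 .$$
On $\mathcal E$, a coordinate kept at level $\ell<L$ has $|u_j|>t_\ell^{-1/2}$, and a discarded one has $|u_j|\le3t_\ell^{-1/2}$. In both cases $|u_j^\ell-u_j|\le\min\{|u_j|,3t_\ell^{-1/2}\}$. So on $\mathcal E$,
$$\|\delta^\ell\|\le2,\qquad|\mathrm{supp}\,\delta^\ell|\le2t_\ell,\qquad\text{and}\qquad\|\delta^\ell\|_\infty\le8t_\ell^{-1/2}\ \text{ for }\ell\ge1. \tag{1}$$
These vectors will be evaluated only at sampled coordinates.

**Sampling and left sketches.** For each $0\le\ell\le L$, split $[N]$ into groups of size $2^\ell$. Form $T_\ell$ by choosing one uniform index from each group, and draw a CountSketch $C_\ell$ with $t_\ell$ rows. All these choices are independent. Let $x^\ell$ equal $2^\ell\delta^\ell$ on $T_\ell$ and zero elsewhere. The output is
$$\widetilde y=\sum_{\ell=0}^LC_\ell^\top C_\ell Q_1Dx^\ell .$$

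**Cost.** For each $j\in T_\ell$, store column $j$ of $C_\ell Q_1$. Also store the sketches of row $j$ of $Q_0$ at levels $\ell$ and $\ell-1$, where level $L$ is the whole row and level $-1$ is empty. Since $D$ is diagonal, $Dx^\ell$ is supported on $T_\ell$, so these numbers and the hash functions determine $\widetilde y$. Level $\ell$ uses $|T_\ell|\cdot O(t_\ell\log N)=O(Nb\log N)$ space and time. The total is $\widetilde O(Nb)$.

**Correctness.** Condition on the right sketches. Then $\mathbb Ex^\ell=\delta^\ell$, so $\mathbb E\widetilde y=Q_1Du$, whether or not $\mathcal E$ holds. The levels are conditionally independent.

Fix a unit vector $g$ and put $f=DQ_1^\top g$, so that $\|f\|\le1$. By Lemma 3.4, level $\ell$ contributes variance at most
$$\mathbf{Var}[f^\top x^\ell]+\frac2{t_\ell}\mathbb E\|x^\ell\|^2\le\mathbf 1_{\ell\ge1}\,2^\ell\|\delta^\ell\|_\infty^2+\frac2b\|\delta^\ell\|^2 .$$
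By (1), this is at most $72/b$ on $\mathcal E$. It is always at most $12N/b$. The conditional mean is constant, so the total variance is at most $84(L+1)/b\le\beta$.

**Explicit form.** Replace each right sketch by an average of $4t_\ell$ values $(Q_0)_{jk}/z_k$. The indices $k$ are drawn independently with probabilities $z_k^2$ and are shared among all $j$. Each value has mean $u_j$ and second moment at most 1, so the bound on $\Pr[\mathcal E]$ is unchanged.

Omit the left sketches and return $Q_1D\sum_\ell x^\ell$. The same variance bound holds. By (1) and $\Pr[\mathcal E^c]\le1/N$, the sum has $O(bL)$ nonzero entries in expectation. The expected time is therefore $\widetilde O(Nb)$. ∎

**Remark B.2.** The explicit form also works when $Q_i=\overline Q_i+\Delta_i$, where $\overline Q_i$ is a contraction with readable entries and $\Delta_i$ can only be applied to vectors. Estimate $(\overline Q_0z)_j$ by sampling, and add the exact value $(\Delta_0z)_j$ before clipping. At the end, apply $\overline Q_1$ and $\Delta_1$ separately. Each $\Delta_i$ is applied once.

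### B.3 Proof of Lemma 5.2

Put $\beta=(N\eta)^{1/j}/(2N)$. If $N\beta<1$, exact multiplication is within the stated cost. So assume $N\beta\ge1$.

Write $J=D'+\Pi D''$, where $D',D''$ are diagonal contractions and the fixed permutation $\Pi$ swaps the two halves. Then $UJU=UD'U+(U\Pi)D''U$. Two independent uses of Lemma 5.1 with parameter $\beta/2$ give a $\beta\|x\|^2$-estimate of $UJUx$. One use with $Q_1=D=I$ does the same for $Ux$.

Group the $i+1$ copies of $U$ in pairs. This writes $U(JU)^i=M_j\cdots M_1$, where each $M_r$ is $U$ or $UJU$, possibly multiplied on the right by $J$. That factor $J$ is applied exactly. Let $z_0=z$, and let $z_r$ be a $\beta\|z_{r-1}\|^2$-estimate of $M_rz_{r-1}$, using independent coins for each $r$.

Summing the variance bound over a basis gives
$$\mathbb E\|z_r\|^2\le(1+N\beta)\,\mathbb E\|z_{r-1}\|^2\le(2N\beta)^r\|z\|^2 .$$
For a unit vector $g$, the sequence $g^\top M_j\cdots M_{r+1}z_r$ is a martingale. Hence $z_j$ is unbiased, and
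$$\mathbf{Var}[g^\top z_j]\le\beta\sum_{r=0}^{j-1}(2N\beta)^r\|z\|^2\le\frac{(2N\beta)^j}{N}\|z\|^2=\eta\|z\|^2 .$$
The cost is $\widetilde O(j(N+N/\beta))$. ∎

### B.4 Proof of Theorem B.1

Assume $\|g\|=\|h\|=1$. For $0\le i<2\nu$, let $j=\lceil(i+1)/2\rceil$. Use Lemma 5.2 to compute independent $\eta_j$-estimates $z^{(i)}$ of $U(JU)^iYh$, where
$$\eta_j=\frac{\tau^2\epsilon^2}{8\nu\rho^{4j-4}} .$$
With the coefficients of $F_{2\nu}$, output
$$y=\tfrac12\Big(h+Y^\top\Big(\rho JYh+\sum_ic_iz^{(i)}\Big)\Big).$$

By Lemma 4.2, the bias has norm at most $\rho^{2\nu}/2\le(1-\tau)\epsilon$. Since $c_i^2\le\rho^{2i}\le\rho^{4j-4}$, we have $\mathbf{Var}[g^\top y]\le\tau^2\epsilon^2/16$. So $g^\top y$ is within $\tau\epsilon/2$ of its mean with probability at least $3/4$.

Each of the $2\nu$ terms costs $\widetilde O(\nu n+\nu^2\tau^{-2}S_j)$. The quantity $S_j=n^2\rho^4(\rho^4\epsilon^2n)^{-1/j}$ is monotone in $j$, so $S_j\le S_1+S_\nu$. Also $n\le S_1$. This proves the cost bound.

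To count bits, first replace $U$ by a contraction within distance $\tau\epsilon/(4\nu^2)$ whose entries are fixed-point numbers of $O(\log(n\nu/\tau))$ bits. Such a matrix is obtained by shrinking $U$ slightly and rounding. The replacement moves the mean of $y$ by at most $\tau\epsilon/2$, so the total error is still at most $\epsilon$. Every stored number now has $O(\log(n\nu/\tau))$ bits. ∎

## C THE LOWER BOUND

### C.1 Main Result

**Theorem C.1** (Formal version of Theorem 6.1). *There are absolute constants $c,C>0$ with the following property. Let $\nu\ge1$ be an integer, $n\ge16\nu$ and $\tau\in(0,1)$, with $2\epsilon\le(1-\tau)\rho^{2\nu-2}$. Then every $(\kappa,\epsilon)$-sketch has size*
$$s\ge\max\big\{c\tau^2S_1,\ \ c\tau^2\nu^{-2}S_\nu-Cn\log(n/\tau)\big\}.$$

In this appendix, $k=2\nu-2$ and $q$ is the largest power of two with $q\le n/(4\nu)$. Thus $q\ge4$ and $q>n/(8\nu)$.

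### C.2 Planting a Product in the Projection

**Lemma C.2.** *Let $G_0,\dots,G_k$ be $q\times q$ orthogonal matrices, and let $D_1,\dots,D_k$ be diagonal sign matrices. There is a matrix $A$ depending only on the $G_l$, and a $\kappa$-bounded $W$ depending only on the $D_l$, such that a fixed off-diagonal block of $P(W)$ equals*
$$\tfrac12\rho^k\,G_kD_kG_{k-1}\cdots D_1G_0 .$$

*Proof.* Take $2k+2$ blocks of dimension $q$, named $\mathsf{out}_0,\mathsf{in}_1,\mathsf{out}_1,\dots,\mathsf{in}_k,\mathsf{out}_k,\mathsf{in}_{k+1}$. Let
$$\mathcal V=\{x:\ x[\mathsf{in}_{l+1}]=G_l\,x[\mathsf{out}_l]\text{ for }0\le l\le k\}.$$
The reflection $U$ in $\mathcal V$ sends $\mathsf{out}_l$ to $\mathsf{in}_{l+1}$ by $G_l$, and back by $G_l^\top$.

For $1\le l\le k$, let $Z$ exchange $\mathsf{in}_l$ and $\mathsf{out}_l$ while multiplying by $\rho D_l$, and let $X=I$ on these blocks. On the two end blocks, let $Z=0$ and $X=\sqrt{1-\rho^2}\,I$. Then $(X+Z)(X-Z)=(1-\rho^2)I$.

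As coordinates, use the two end blocks and the vectors $(x[\mathsf{in}_l]\pm x[\mathsf{out}_l])/\sqrt2$. In these coordinates $X+Z$ is diagonal, with entries in $[1-\rho,1+\rho]$. Put $W=(X+Z)^2$, and let the rows of $A$ be a basis of $\mathcal V$. Then $F=2P(W)-I$ is the reflection in $(X+Z)\mathcal V$.

Given $z\in\mathbb R^q$, let $x$ vanish on all $\mathsf{in}$ blocks, and set
$$x[\mathsf{out}_0]=z,\qquad x[\mathsf{out}_l]=-\rho D_lG_{l-1}\,x[\mathsf{out}_{l-1}]\quad(1\le l\le k).$$
Then $(X+ZU)x$ equals $\sqrt{1-\rho^2}\,z$ on $\mathsf{out}_0$ and vanishes elsewhere. The $\mathsf{in}_{k+1}$ block of $(XU+Z)x$ is $\sqrt{1-\rho^2}\,(-\rho)^kG_kD_k\cdots D_1G_0z$. Since $k$ is even, Fact 4.1 gives the claim for the block $(\mathsf{in}_{k+1},\mathsf{out}_0)$. Finally, pad $A$ to $n$ columns with zero columns of weight 1. ∎

### C.3 Proof of Lemma 6.2

For each value of $B$, let $f_B$ be the density of the pair $(QBu,QBv)$ relative to its law under Haar measure. View $f_B$ as a function of $Q$. Lemma 3.5 applies to the planes $\mathrm{span}(Bu,Bv)$ with $c_B=\frac q2\Pr[B]$, and gives $\int\prod_Bf_B^{c_B/2}\le1$. By Lemma 3.6,
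$$\frac q4\sum_B\Pr[B]\ \mathbb E\ln f_B(Q)\le\mathrm{KL}(Q\,\|\,\text{Haar})\le\Lambda .$$
So the pair has relative entropy at most $4\Lambda/q$, on average over $B$.

Under Haar measure, $QBv$ given $QBu$ is uniform on the unit sphere of $(QBu)^\perp$. By the chain rule, the actual conditional law $\mu$ has relative entropy at most $4\Lambda/q$ from this uniform law $\pi$, on average.

The sphere satisfies $\mathbb E_\pi e^{\langle a,x\rangle}\le e^{\|a\|^2/(2(q-1))}$. Lemma 3.6 with $a=(q-1)\mathbb E_\mu x$ gives $\|\mathbb E_\mu x\|^2\le\frac2{q-1}\mathrm{KL}(\mu\|\pi)$. Averaging yields $8\Lambda/(q(q-1))\le11\Lambda/q^2$. ∎

### C.4 Decay of the Velocity

Draw the following independently: Haar rotations $Q_1,\dots,Q_\nu\in SO(q)$, uniform diagonal sign matrices $D_1,\dots,D_k$, and a uniform permutation matrix $B_1$. Let $H$ be the normalized Hadamard matrix, and put $B_j=D_{2j-2}HD_{2j-3}$ for $2\le j\le\nu$. Averaging over the two sign matrices in turn shows that
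$$\mathbb E[B_jxx^\top B_j^\top]=\|x\|^2I/q\qquad\text{for all }x\text{ and }j\ge2. \tag{2}$$

For an angle $\theta$, define the orthonormal pairs
$$u_0=\cos\theta\,e_1+\sin\theta\,e_2,\qquad u_j=Q_jB_ju_{j-1},\qquad v_j=\frac{du_j}{d\theta}.$$
Let $\Sigma$ be any $s$-bit function of $(Q_1,\dots,Q_\nu)$. Define
$$\mathcal F_j=\sigma(\Sigma,\ B_{\le j},\ u_{\le j},\ Q_{>j}),\qquad m_j=\mathbb E[v_j\mid\mathcal F_j],\qquad r_j=(\mathbb E\|m_j\|^2)^{1/2}.$$

**Lemma C.3.** *For every $\theta$ and every $\delta\in(0,1)$,*
$$r_\nu\le\gamma^{\nu/2}+3\nu\delta,\qquad\text{where }\gamma=\frac{11\,(s+(q+2)\ln(3/\delta))}{q^2}.$$
*If $\nu=1$, then also $r_1^2\le11s/q^2$.*

*Proof.* Since $r_\nu\le1$, assume $\gamma<1$. As $r_0=1$, it suffices to show $r_j\le\sqrt\gamma\,r_{j-1}+3\delta$.

The rotation $Q_j$ is $\mathcal F_{j-1}$-measurable, so $\mathcal F_j\subseteq\sigma(\mathcal F_{j-1},B_j)$. Also, $B_j$ is independent of $(\mathcal F_{j-1},v_{j-1})$. The tower property gives
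$$m_j=\mathbb E[Q_jB_jm_{j-1}\mid\mathcal F_j]. \tag{3}$$
Moreover $m_{j-1}\perp u_{j-1}$, because $v_{j-1}\perp u_{j-1}$ and $u_{j-1}$ is $\mathcal F_{j-1}$-measurable.

The vector $m_{j-1}$ may depend on $Q_j$, so we append a rounded copy of it to the sketch. Let $\widehat m$ be its nearest point in a fixed $\delta$-net of the unit ball with at most $(3/\delta)^q$ points. Let $\overline m$ be the projection of $\widehat m$ onto $u_{j-1}^\perp$. For $j=1$, simply take $\widehat m=\overline m=v_0$. In all cases $\|\overline m-m_{j-1}\|\le\delta$ and $\|\overline m\|\le1$. The pair $\Sigma'=(\Sigma,\widehat m)$ takes at most $K=2^s(3/\delta)^q$ values.

Let $\mathcal H=\sigma(B_{<j},u_{<j},Q_{>j})$. Given $\mathcal H$, the rotation $Q_j$ is Haar distributed. Call a value of $\Sigma'$ *typical* if its probability given $\mathcal H$ is at least $\delta^2/K$. Atypical values have total probability at most $\delta^2$.

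Condition on $\mathcal H$ and on a typical value of $\Sigma'$. Then:

- the vectors $u_{j-1}$ and $\overline m$ are fixed and orthogonal;
- the rotation $Q_j$ has density at most $K/\delta^2$;
- the matrix $B_j$ keeps its law and is independent of $Q_j$.

If $\overline m\ne0$, apply Lemma 6.2 to $u_{j-1}$ and $\overline m/\|\overline m\|$. Its hypothesis on $B_j$ follows from (2) when $j\ge2$, and from $u_0u_0^\top+v_0v_0^\top=e_1e_1^\top+e_2e_2^\top$ when $j=1$. Averaging over $\mathcal H$ and $\Sigma'$, we get
$$\mathbb E\,\big\|\mathbb E[Q_jB_j\overline m\mid\mathcal H,\Sigma',B_j,u_j]\big\|^2\le\gamma\,\mathbb E\|\overline m\|^2+\delta^2 .$$
The conditioning here contains $\mathcal F_j$. By (3), Jensen's inequality and the triangle inequality,
$$r_j\le\delta+\sqrt\gamma\,(r_{j-1}+\delta)+\delta\le\sqrt\gamma\,r_{j-1}+3\delta .$$

For $\nu=1$, apply Lemma 6.2 given each value $x$ of $\Sigma$, with $\Lambda=\ln(1/\Pr[\Sigma=x])$. The mean of $\Lambda$ is the entropy of $\Sigma$, which is at most $s$. ∎

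### C.5 Proof of Theorem C.1

Apply Lemma C.2 with $G_{2j-2}=Q_j$ and with $G_l=H$ for odd $l$. Put
$$\lambda=\frac{\tau\rho^k}{40\,\epsilon\sqrt n},\qquad\text{so that}\qquad\frac{\tau}{20\sqrt n}\le\lambda\le\frac\tau{40}.$$
The query vector is $h=u_\nu+\lambda\xi$, placed on the block $\mathsf{in}_{k+1}$, where $\xi\sim N(0,I_q)$ is independent of everything else. We read the coordinate $i$ of the block $\mathsf{out}_0$ given by $e_i=B_1e_1$. Since $P(W)$ is symmetric,
$$(P(W)h)_i=\tfrac12\rho^k\langle Q_\nu B_\nu\cdots Q_1B_1e_1,\ h\rangle=\tfrac12\rho^k(\cos\theta+\lambda\zeta),\qquad\zeta\sim N(0,1).$$

**The sketch detects the rotation.** Whenever the sketch meets its guarantee at coordinate $i$,
$$|2\rho^{-k}y_i-\cos\theta|\le2\epsilon\rho^{-k}\|h\|+\lambda|\zeta|\le1-\tau+\frac{\tau\|\xi\|}{20\sqrt n}+\lambda|\zeta| .$$
The last two terms have total mean at most $\tau/10$, so their sum is less than $\tau$ with probability at least $0.9$. Writing $p(\theta)=\Pr[y_i>0]$, we obtain $p(0)\ge0.65$ and $p(\pi)\le0.35$.

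Fix the shared coins so that $p(0)-p(\pi)\ge0.3$. The sketch is now an $s$-bit function $\Sigma$ of the rotations. The weights and the index $i$ are determined by $B_1$ and the $D_l$. Given $B=(B_1,\dots,B_\nu)$, the $D_l$ are independent of the rotations.

**The velocity bounds the detection.** Let $\Phi(\Sigma,B,u)$ be the probability that $y_i>0$ on the query vector $u+\lambda\xi$, taken over $\xi$ and over the $D_l$ given $B$. This is a Gaussian smoothing of a $[0,1]$-valued function. It is therefore smooth in $u$, with $\|\nabla\Phi\|\le1/\lambda$.

We have $p(\theta)=\mathbb E\,\Phi(\Sigma,B,u_\nu)$, and $\nabla\Phi(\Sigma,B,u_\nu)$ is $\mathcal F_\nu$-measurable. Hence
$$|p'(\theta)|=|\mathbb E\langle\nabla\Phi,v_\nu\rangle|=|\mathbb E\langle\nabla\Phi,m_\nu\rangle|\le r_\nu/\lambda .$$
Consequently $r_\nu\ge0.3\lambda/\pi\ge\lambda/11$ for some $\theta\in[0,\pi]$.

Lemma C.3 with $\delta=\lambda/(66\nu)$ now gives $\gamma^{\nu/2}\ge\lambda/22$. Since $\lambda^2=(\tau^2/1600)(S_\nu/n^2)^\nu$, it follows that $\gamma=\Omega(\tau^2S_\nu/n^2)$. Substituting the definition of $\gamma$, with $q>n/(8\nu)$ and $\ln(3/\delta)=O(\log(n/\tau))$, proves the second bound.

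The hypotheses for $\nu$ imply the hypotheses for $\nu=1$. Running the argument with $\nu=1$ gives $11s/q^2\ge\lambda^2/121$, which is $s=\Omega(\tau^2S_1)$. ∎

## D FASTER PROJECTION MAINTENANCE

**Theorem D.1** (Formal version of Theorem 7.1). *Fix an integer $\nu\ge1$ and $0<a\le\min\{\alpha,1/2\}$. Suppose that $\|\ln w^{(t)}-\ln w^{(t-1)}\|\le1$ for all $t$. After $n^{\omega+o(1)}$ preprocessing, one can return in each round a vector $y$ with $\|y-P(W^{(t)})h^{(t)}\|_\infty\le\epsilon\|h^{(t)}\|$ with probability $1-n^{-10}$, even for adaptively chosen inputs. The amortized expected time is*
$$n^{o(1)}\Big(\epsilon^{-1/(2\nu)}\big(n^{\omega-1/2}+n^{2-a/2}\big)+n^{2-1/\nu}\epsilon^{-2/\nu^2}+n\epsilon^{-2}\Big).$$

Theorem 7.1 is the case $\nu=4$, $a=1/2$ and $\omega\le9/4$.

*Proof.* Put $\rho=\epsilon^{1/(2\nu)}$ and $x^t=\ln w^{(t)}$. The first two steps below are the lazy updates of Cohen et al. (2019), on the dyadic schedule described by Lee and Vempala (2021).

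**Coarse weights.** Restart every $2^m$ rounds, where $m=\lceil\frac12\log_2n\rceil$, and count $t$ from the last restart. Keep a vector $\overline x$, equal to $x^0$ at a restart. In round $t$, for each $\ell$ with $2^\ell\mid t$, reset $\overline x_i=x_i^t$ whenever $|x_i^t-x_i^{t-2^\ell}|\ge\rho/(2m)$.

The time since the last reset of a coordinate splits into at most $2m$ dyadic intervals, none of which triggered a reset. Hence $\|\overline x-x^t\|_\infty\le\rho$. Since $\|x^t-x^{t-2^\ell}\|\le2^\ell$, one test at level $\ell$ resets $\widetilde O(4^\ell/\rho^2)$ coordinates. Let $\overline W=\mathrm{diag}(e^{\overline x})$.

**Explicit matrix.** Let $\ell_0\ge0$ be least with $4^{\ell_0}\ge\rho^2n^a$. Store a diagonal matrix $V$ and $M=A^\top(AVA^\top)^{-1}A$. At multiples of $2^{\ell_0}$, set $V=\overline W$ and update $M$ by the Woodbury identity.

The function $\omega(x)-x/2$ is convex (Lotti and Romani, 1983), so its maximum on $[a,1]$ is attained at an endpoint. Thus for $r\ge n^a$, an update of rank at most $r$ takes time $\sqrt r\,(n^{\omega-1/2}+n^{2-a/2})n^{o(1)}$. Level $\ell\ge\ell_0$ has $r=\widetilde O(4^\ell/\rho^2)$ and occurs once per $2^\ell$ rounds. Summing over levels and adding the restarts gives the first term of the bound.

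Between these updates, $\overline W$ and $V$ differ on a set $\mathcal I$. It is empty if $\ell_0=0$, and otherwise
$$|\mathcal I|\le\sum_{\ell<\ell_0}2^{\ell_0-\ell}\,\widetilde O(4^\ell/\rho^2)=\widetilde O(n^a).$$

**Query.** The Woodbury identity gives
$$A^\top(A\overline WA^\top)^{-1}A=M-M_{:,\mathcal I}\Big(\big((\overline W-V)_{\mathcal I,\mathcal I}\big)^{-1}+M_{\mathcal I,\mathcal I}\Big)^{-1}M_{\mathcal I,:}\,.$$
Also, $\overline W^{1/2}M\overline W^{1/2}-V^{1/2}MV^{1/2}$ vanishes outside the rows and columns in $\mathcal I$. Therefore $P(\overline W)=P(V)+\Delta$, where each entry of $P(V)$ is readable in constant time. The matrix $\Delta$ can be applied in time $O(n|\mathcal I|+|\mathcal I|^3)=\widetilde O(n^{3/2})$, which the first term absorbs.

Now regard $A\overline W^{1/2}$ as the data matrix and $W^{(t)}\overline W^{-1}$ as the weights. This leaves the target projection unchanged, and the unweighted projection becomes $P(\overline W)$. The new weights have ratio at most $e^{2\rho}\le((1+\rho)/(1-\rho))^2$.

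Since $\rho^{2\nu}=\epsilon$, the explicit form of Theorem B.1 applies with $\tau=1/2$, using Remark B.2. Apart from $O(\nu^2)$ applications of $\Delta$, it takes expected time $\widetilde O(S_1+S_\nu)$. Here $S_1=n\epsilon^{-2}$ and $S_\nu=n^{2-1/\nu}\epsilon^{-2/\nu^2}$. Return the coordinate-wise median of $O(\log n)$ runs.

The stored state is a deterministic function of the inputs, and each query uses fresh coins. The guarantee therefore holds against an adaptive adversary. ∎
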